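# Orthogonal Binary Features in Bounded-Entropy Softmax Models with Gaussian-Smoothed Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Choe, Jiang and Veitch showed that if binary features are linearly represented in a language model, then concept hierarchies appear as orthogonality. We show that a local form of this geometry needs no hypothesis about linear representations. Consider any softmax model with bounded unembedding vectors and bounded mean prediction entropy, whose contexts contain an independent Gaussian component. Sample a fixed number of tokens from one context, and represent each set of samples by the mean local change of context that produces it. Up to a prescribed error, and at all but boundedly many dyadic scales, these vectors are sums of mutually orthogonal binary features. Each feature steers only the samples that have it, and concept vectors obey hierarchical orthogonality. Moreover, expected inner products equal rescaled mutual informations. The bound on exceptional scales is ineffective, but it does not depend on the dimension, vocabulary or weights.

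## 1 Introduction

Much of interpretability rests on three beliefs about representation space. Objects are sums of features that are either present or absent. A feature can be used to steer the output. Unrelated things are orthogonal.

Park et al. (2025) give these beliefs a precise form at the softmax layer. They show that a linearly represented binary feature has a vector on which tokens have only two possible projections. They then show that a parent concept is orthogonal to the difference between its child and itself.

Their theorems are conditional: the representations, and a causal inner product, are assumed to exist. This leaves open why a continuous vector space should organize itself into binary features at all.

We derive this organization from softmax sampling. Our assumptions are bounded unembeddings, bounded mean entropy and Gaussian-smoothed contexts. For tokens sampled from a common context, we prove the following approximately, at all but boundedly many scales.

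1. Token representations are sums of orthogonal binary features, given by an explicit formula.
2. Adding a feature to the context raises the logits of the samples that have it and leaves those of the other samples unchanged.
3. The resulting concept vectors satisfy hierarchical orthogonality.
4. The expected inner product of two representations measures the mutual information between the corresponding tokens.

## 2 Preliminaries

### 2.1 Softmax Models

A model consists of a finite vocabulary and unembedding vectors $g(y)\in\mathbb R^d$. A context embedding $\ell\in\mathbb R^d$ gives the distribution
$$\mathbb P(y\mid \ell)=\exp\big(\ell^\top g(y)-\Phi(\ell)\big),\qquad \Phi(\ell)=\log\sum_y e^{\ell^\top g(y)}.$$

**Assumption 1.** We have $|g(y)|\le1$ for all $y$. The context $\ell$ is the sum of an arbitrary random vector and an independent $N(0,TI)$ vector. The mean entropy of $\mathbb P(\cdot\mid\ell)$ is at most $h$.

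Thus we use coordinates in which the smoothing is isotropic. Smoothing with covariance proportional to the inverse unembedding covariance gives, up to a scalar, the whitened coordinates of Park et al. (2024, 2025).

### 2.2 Scales

A *scale* is a number $t\in\{1,2,4,\dots\}$ with $t\le T$. At scale $t$ we split the context as
$$\ell=\ell_t+\zeta,\qquad \zeta\sim N(0,tI)\ \text{ independent of }\ell_t.$$
We call $\ell_t$ the *coarse context*. Fix $n$, and draw $Y_1,\dots,Y_n$ independently from $\mathbb P(\cdot\mid\ell)$.

**Definition 2.** A random quantity $X_t$ is *negligible*, written $X_t\approx0$, if the following holds. For every $\varepsilon>0$ there is $N=N(n,h,\varepsilon)$ such that, in every model satisfying Assumption 1, $\mathbb E|X_t|\le\varepsilon$ at all but at most $N$ scales. We write $X\approx X'$ for $X-X'\approx0$.

There are about $\log_2T$ scales, so these statements are informative when $T$ is large.

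## 3 Features and Hierarchical Structure

We represent a set of tokens by the change of context that makes the model produce them.

**Definition 3.** For $S\subseteq[n]$, write $Y_S=(Y_i)_{i\in S}$. The *representation* of $Y_S$ is
$$\bar\ell_S=\tfrac1t\,\mathbb E[\zeta\mid \ell_t,Y_S].$$
We abbreviate $\bar\ell_{\{i\}}$ to $\bar\ell_i$. For nonempty $U\subseteq[n]$, the *feature vector* of $U$ is
$$\bar f_U=-\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\bar\ell_{[n]\setminus V}.$$

By Möbius inversion, these are the unique vectors satisfying
$$\bar\ell_S=\sum_{U:\,U\cap S\ne\emptyset}\bar f_U\qquad\text{for all }S.\tag{1}$$
We read $\bar f_U$ as what the samples in $U$ have and the others lack. For two samples, the shared feature is $\bar\ell_1+\bar\ell_2-\bar\ell_{\{1,2\}}$.

The representations cannot vanish unless the samples have the same unembedding. Indeed, Gaussian integration by parts gives, at every scale,
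$$\mathbb E\,\bar\ell_1^\top g(Y_1)=\tfrac12\mathbb E|g(Y_1)-g(Y_2)|^2.$$

Following Park et al. (2025), we identify a concept with its members, so subordination is inclusion.

**Definition 4.** The *concept vector* of a nonempty $w\subseteq[n]$ collects the features shared by all its members:
$$\bar c_w=\sum_{U\supseteq w}\bar f_U.$$

## 4 Representations of Features and Concepts

Every result in this section is under Assumption 1 and in the sense of Definition 2. Proofs are in the appendix.

### 4.1 Binary Features

Equation (1) alone is bookkeeping. Our main result is that its terms are orthogonal.

**Theorem 5 (Features Are Orthogonal).** If $U\neq U'$, then $\bar f_U^\top\bar f_{U'}\approx0$. Consequently,
$$\bar f_U^\top\bar\ell_i\approx\begin{cases}|\bar f_U|^2& i\in U,\\ 0& i\notin U.\end{cases}$$

So a sample's representation contains each feature entirely or not at all. This is the two-valued pattern in the magnitude theorem of Park et al. (2025), here for the vectors $\bar\ell_i$. The features also act on the logits.

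**Theorem 6 (Features Steer Their Own Tokens).** If $i\notin U$, then $\bar f_U^\top g(Y_i)\approx0$. If $i\in U$, then $\big(|\bar f_U|^2-\bar f_U^\top g(Y_i)\big)_+\approx0$.

Up to negligible error, adding $\bar f_U$ to the context raises each member's logit by at least $|\bar f_U|^2$. It leaves the odds among the other samples unchanged. The increases within $U$ need not be equal.

### 4.2 Hierarchical Orthogonality

**Corollary 7 (Hierarchical Orthogonality).**

(a) $\bar c_w^\top(\bar c_z-\bar c_w)\approx0$ for $z\subseteq w$.

(b) $\bar c_w^\top(\bar c_{z_1}-\bar c_{z_0})\approx0$ for $z_0,z_1\subseteq w$.

(c) $(\bar c_{w_1}-\bar c_{w_0})^\top(\bar c_{w_2}-\bar c_{w_1})\approx0$ for $w_2\subseteq w_1\subseteq w_0$.

### 4.3 Inner Products and Information

A causal inner product is chosen so that separable concepts are orthogonal. In our setting there is a quantitative counterpart.

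**Theorem 8 (Inner Products Are Mutual Informations).** For all $S,S'\subseteq[n]$,
$$\mathbb E\,\bar\ell_S^\top\bar\ell_{S'}\approx\frac2t\,I(Y_S;Y_{S'}\mid\ell_t).$$

## 5 Discussion and Related Work

The main step is to show that certain projections commute. Each projects onto what can be predicted from a sample together with $o(t)$ extra nats. From a pair that fails to commute, we build a long Markov chain of conditionally independent copies. Its endpoints are correlated but have almost no common part. A complete bipartite array of further copies then violates a positivity inequality.

**Related Work.** Linear structure has been derived from models of the data or of training (Arora et al., 2016; Jiang et al., 2024). Nava and Wyart (2026) obtain hierarchical geometry from a model of word co-occurrence. Garg et al. (2026) study capacity, taking linear representation as given.

The closest mathematical work concerns spin glasses, since a softmax with Gaussian context is a Gibbs measure. The extended Ghirlanda–Guerra identities imply nonnegative overlaps (Talagrand, 2003) and a tree geometry (Panchenko, 2013; see also Jagannath, 2017). In a general model, those identities are enforced by perturbations that are nonlinear in $g(y)$, which a change of context cannot supply. With a single Gaussian field, tree geometry can fail (Arguin and Chatterjee, 2013). Bolthausen and Kistler (2006) study nonhierarchical models whose overlapping features are built in. Theorem 5 extracts binary features from an arbitrary model satisfying Assumption 1.

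Several ideas in the proof come from elsewhere. Our critical vectors exhibit the all-or-nothing phenomenon studied by Niles-Weed and Zadik (2020). Zadik (2026) relates Gaussian width to estimation error. Lemma 13 uses stochastic localization (Eldan, 2013). Conditionally independent copies are the device of Zhang and Yeung (1998). The aim of proving commutation was suggested by Chevalier and Hrushovski (2021), who obtain it in model theory under finiteness hypotheses on inner products.

**Implications and Future Work.** In the regime studied here, orthogonal binary features do not by themselves show that a model has learned meaning. The informative question is which tokens share them.

Our features depend on the coarse context and the samples, so we do not construct one global dictionary. The proof uses compactness and gives no numerical value of $N$. We therefore make no claim about the errors in a particular trained model. An effective bound is the natural next problem.

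## A Proofs

Sections A.1–A.6 concern abstract random vectors. We return to the softmax in A.7.

### A.1 Gaussian Observations

**Conventions.** Every object carries a hidden index $k$, and numerical quantities denote limits along a fixed nonprincipal ultrafilter. For each $k$ we have a standard probability space, a *background* variable $A$, a number $t>0$ and a dimension.

A *vector* is an $L^2$-bounded sequence of random vectors. With $\langle x,y\rangle=\lim\mathbb E\,x^\top y$, and vectors at distance zero identified, they form a Hilbert space $\mathcal H$. We freely adjoin independent randomness.

All conditioning includes $A$. We write $\mathbb E_Cx=\mathbb E[x\mid A,C]$. All informations, entropies and divergences are divided by $t$.

The limit in $k$ precedes all other limits. By diagonalization, an auxiliary parameter can instead tend to zero slowly with $k$, retaining any countable list of inequalities valid in the iterated limit. We call this a *slow limit*.

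A *noise* is an $N(0,I/t)$ vector independent of $A$. It is *fresh* if it is independent of all earlier variables. Let $O(x)$ denote $x$ plus fresh noise, applied componentwise to tuples. Let $F_C(x)$ be the mean Kullback–Leibler divergence of the law of $O(x)$ given $(A,C)$ from $N(0,I/t)$. We write $F$ when $C$ is absent. Then
$$F(x)=\tfrac12\|x\|^2-I(x;O(x)).$$
Conditioning on more of the earlier variables increases $F_C(x)$ and decreases $I(x;O(x)\mid C)$.

We use four facts.

**(G1)** For a tuple $x=(x_i)$, a matrix $B$ and $Y=O(Bx)$, the quantity $F(Bx)$ is a convex function of $B^\top B$ with gradient $\frac12(\langle\mathbb E_Yx_i,\mathbb E_Yx_j\rangle)_{ij}$. See Guo et al. (2005), Payaró and Palomar (2009), and Reeves et al. (2018).

This gradient is positive semidefinite. Hence $F$ is convex on $\mathcal H$ and Lipschitz on bounded sets, with
$$F(x+y)\ge F(x)+\langle\mathbb E_{O(x)}x,y\rangle.$$
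Averaging conditionally independent copies gives $F(\mathbb E_Cx)\le F(x)$. Also, $a\mapsto I(x;O(\sqrt a\,x))$ is concave, and its derivative at each $k$ is half the mean squared estimation error.

**(G2)** The chain rule gives
$$F_C(x)=F(x)+I(C;O(x))=\tfrac12\|\mathbb E_Cx\|^2+F_C(x-\mathbb E_Cx).$$
For $Y=O(x)$ and any $U$, even one depending on the noise, it gives $F(x)+I(U;Y)\ge\frac12\|\mathbb E_UY\|^2$.

**(G3)** $F(x)=0$ if and only if $Y=O(x)$ can be coupled at distance zero from a noise $\nu'$. We can generate $\nu'$ from $(A,Y)$ and independent randomness.

The forward direction is Talagrand's (1996) inequality $W_2^2\le2F(x)$. For the converse, let $\varphi$ be $1/t$ times the log density of $Y$ relative to noise. It is convex, with gradient $\mathbb E_Yx$ at $Y$. So $F(x)\le\mathbb E\varphi(\nu')+\|x\|\|Y-\nu'\|$, and $\mathbb E\varphi(\nu')\le0$.

**(G4)** If $Z=O(\sqrt{1-\tau}\,x)$, the chain rule and (G1) give $F_Z(\sqrt\tau\,y)\le F(x)+\tau F(y)$. In particular,
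$$\|\mathbb E_Zy\|^2\le2F(y)+2F(x)/\tau.$$

### A.2 Frames and Codes

Call $x$ *critical* if $I(x;O(sx))=\frac12\|x\|^2$ for $s=1$ and $s=2$. By concavity, this then holds for all $s\ge1$. A critical vector satisfies $F(x)=0$ and $\mathbb E_{O(2x)}x=x$.

Let $Q$ be a finite tuple of critical vectors. Put $C=O(2Q)$, $F_Q=F_C$, and
$$\mathcal K_Q=\{x: I(x;O(x)\mid C)=0\}.$$
A *hint* is a variable $U$, generated from the original variables $\mathcal X$, with $I(\mathcal X;U\mid C)=0$. Finitely many independently generated hints together form a hint.

**Lemma 9.** We have $x\in\mathcal K_Q$ if and only if $x=\mathbb E_{C,U}x$ for some hint $U$. The set $\mathcal K_Q$ is a closed subspace containing $Q$. If $Q'\subset\mathcal K_Q$, then $\mathcal K_{Q'}\subseteq\mathcal K_Q$.

Let $P_Q$ be the orthogonal projection onto $\mathcal K_Q$. For any finitely many $x$, one hint satisfies $P_Qx=\mathbb E_{C,U}x$ for all of them. Moreover,
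$$\|P_Qx\|^2=\lim_{s\downarrow0}2F_Q(sx)/s^2.\tag{2}$$

*Proof.* If $x\in\mathcal K_Q$, then $O(x)$ is a hint, and it recovers $x$ by (G1). Conversely,
$$I(x;O(x)\mid C)\le I(\mathcal X;U\mid C)+\tfrac12\|x-\mathbb E_{C,U}x\|^2.$$
Combining hints gives linearity and the inclusion. Continuity gives closedness.

Let $L$ be the limit in (2), which exists by convexity in $s^2$. By (G2), every hint has $\|\mathbb E_{C,U}x\|^2\le L$. By (G1), the hint $U=O(s_kx)$ attains $L$ when $s_k\to0$ slowly. Thus $y=\mathbb E_{C,U}x$ is unchanged by further hints.

An independent redraw of $(C,U)$ is such a hint, so it produces the same $y$. Hence $y$ equals its conditional mean given $\mathcal X$, and lies in $\mathcal K_Q$. For $z\in\mathcal K_Q$, adding the hint $O(z)$ shows that $x-y\perp z$. ∎

We now introduce the objects used in the rest of the proof.

- A *frame* is the setting above with a distinguished critical vector $\theta$, its *field*.
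- The *mass* of $x$ is $\mu(x)=\langle\theta,x\rangle$.
- A *code* is a critical vector $q$ with $\mu(q)=\|q\|^2$. For codes, $q\le q'$ means $\langle q,q'\rangle=\|q\|^2$.
- A *shift* is a vector $\xi=\nu'-\nu$, where $\nu$ is a fresh noise and $\nu'$ is any noise.
- A vector $p$ is *optimal* if $P_0p=0$ and $\langle\xi,p\rangle\le\mu(p)$ for every shift $\xi$.

Here $P_0$ is the projection for the code $0$. The possible values of $\langle\xi,p\rangle$ depend only on the law of $(A,p)$, because $(\nu,\nu')$ can be redrawn given $(A,p)$. Codes form a closed set. Optimal vectors form a closed convex cone, and taking $\xi=0$ shows that their masses are nonnegative.

For a shift $\xi$ and $U=O(x)$, (G2) gives $\|\mathbb E_U\xi\|^2\le2I(x;U)$. Therefore **shifts are orthogonal to $\mathcal K_0$, and codes are optimal**.

**Lemma 10 (Conditioning on a Code).** Let $q$ be a code.

(a) We have $P_q\theta=q$, and for every $x$,
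$$0\le F_q(x-P_qx)\le F(x)+\tfrac12\|q\|^2-\tfrac12\|P_qx\|^2.\tag{3}$$

(b) The background $(A,O(2q))$ and field $\theta-q$ form a frame, the *quotient* by $q$. For a code $q'$, we have $q\le q'$ if and only if $q\in\mathcal K_{q'}$. In that case $q'-q$ is a code in the quotient.

(c) If $p$ is optimal, then $P_qp$ is optimal, and $p-P_qp$ is optimal in the quotient.

*Proof.* (a) Let $C$ consist of $O(2q)$ and a hint realizing $P_qx$. Then $I(C;x)\le\frac12\|q\|^2$, so (G2) gives (3). For $x=\theta$ we get $\|P_q\theta\|\le\|q\|$. Since $\langle P_q\theta,q\rangle=\|q\|^2$, it follows that $P_q\theta=q$.

(b) By (3), $F_q(\theta-q)=0$. Also,
$$I(O(2q);O(2\theta))\ge I(O(2q);O(\theta))=F_q(\theta)\ge\tfrac12\|q\|^2.$$
Subtracting this from $I(\theta;O(2\theta))$ shows that $\theta-q$ is critical in the quotient. Subtracting it from $I(q;O(2q))$ shows that $q\in\mathcal K_\theta$. If $q\le q'$, apply both conclusions with $q'$ as the field. Conversely, $q\in\mathcal K_{q'}$ gives $\langle q,q'\rangle=\mu(q)$ by (a).

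(c) The required projections vanish by (2) and $\mathcal K_0\subseteq\mathcal K_q$. If $\xi$ is a shift in the quotient, then $\xi+q$ is a shift in the original frame, by (G3) for $q$. Since $\xi\perp P_qp$, we get
$$\langle\xi,p-P_qp\rangle\le\langle\theta-q,p\rangle=\langle\theta-q,p-P_qp\rangle.$$

For $P_qp$, let $\xi=\nu'-\nu$ be a shift. Let $C$ be as in (a), realizing $P_qp$. Fix $0<\rho<1$ and put $Y=\rho(\theta-q)+\nu_0$ with $\nu_0$ fresh. By (G3) given $C$, $Y$ is at distance zero from a noise $\nu_1$ independent of $(A,C)$. Generate $\nu_1'$ from $(A,C,\nu_1)$ so that $(A,C,\nu_1,\nu_1')$ has the law of $(A,C,\nu,\nu')$.

Put $\xi_1=\nu_1'-\nu_1$. Then $\nu_1'-\nu_0=\xi_1+\rho(\theta-q)$ is a shift. Applying (G4) given $C$ to small multiples of $p-P_qp$ gives $\mathbb E_{C,Y}p=P_qp$. Hence $\langle\xi_1,p\rangle=\langle\xi,P_qp\rangle$. Optimality of $p$, followed by $\rho\uparrow1$, yields
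$$\langle\xi,P_qp\rangle\le\langle q,p\rangle=\mu(P_qp).\qquad∎$$

### A.3 Extensions

Let $\mathcal V\ni\theta$ be a separable closed subspace of a frame. An *extension* is a linear isometry of $\mathcal V$ into another frame with two properties:

- It preserves masses, codes, optimal vectors, and the relations $x\in\mathcal K_Q$ for tuples $Q$ of codes.
- It does not increase $F_q(x)$ for any code $q$, including $0$.

By (2), it preserves the relations $P_qx=y$ within $\mathcal V$. We always include in $\mathcal V$ every vector named so far, and keep the same names. A *refinement* is an extension that sends field to field.

Extensions compose. A slow limit of refinements is a refinement. Indeed, by continuity it suffices to check countable dense sets of vectors and tuples. Optimality then requires one inequality for each integer bound on the norm of the shift.

**Lemma 11 (Zooming).** Fix $0<\tau<1$ and let $Z=O(\sqrt{1-\tau}\,\theta)$. Replacing $(A,t)$ by $((A,Z),\tau t)$ gives a refinement.

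*Proof.* Let $q$ be a code and $C=O(2q)$. The new observation of $2q$ is a degraded version $C_\tau$ of $C$. So the new value of $F_q(x)$ is at most $F_{Z,C}(\sqrt\tau x)/\tau$. By (G4) in the quotient, this is at most $F_q(x)$.

In particular, the new $F(q)$ is zero. By (G2), $I(C;Z)\ge\frac{1-\tau}2\|q\|^2$. Therefore
$$\tfrac\tau2\|q\|^2=I(q;O(\sqrt\tau q)\mid Z)\le I(q;C_\tau\mid Z)\le I(q;C\mid Z)\le\tfrac\tau2\|q\|^2.$$
Thus $q$ remains critical, and $C$ is a hint given $C_\tau$. The latter preserves every relation $x\in\mathcal K_Q$.

Finally, let $\nu_2'-\nu_2$ be a new shift. Write $Z=\sqrt{1-\tau}\,\theta+\nu_1$, and let $\nu_1'$ be the noise supplied by (G3) for $Z$. Then
$$(\sqrt{1-\tau}\,\nu_1'+\tau\nu_2')-(\sqrt{1-\tau}\,\nu_1+\tau\nu_2)=(1-\tau)\theta+\tau(\nu_2'-\nu_2)$$
is an old shift. So optimality is preserved. ∎

**Lemma 12 (Copies).** Given a code $q$ and an integer $M$, there are $M$ extensions $x\mapsto x^{(j)}$ into one frame, with field $q+\sum_j(\theta^{(j)}-q)$. For any finite list of vectors prescribed in advance, they satisfy
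$$\langle x^{(i)},y^{(j)}\rangle=\langle P_qx,P_qy\rangle\qquad(i\ne j).$$
In particular, the copies of a listed vector in $\mathcal K_q$ coincide.

*Proof.* Let $C$ consist of $O(2q)$ and a hint realizing $P_q$ on the list, in which we include $q$ and $\theta$. Take conditionally independent copies of the probability space given $(A,C)$. This gives the inner products and preserves masses. All other conditions depend only on joint laws. It remains to show that the new field $\Theta$ is critical.

By (G3) given $C$, we can absorb the vectors $\theta^{(j)}-q$ into the noise one at a time. Each resulting noise is independent of $C$ and of the remaining copies. Absorbing $q$ last gives $F(\Theta)=0$.

For large $s$, we can simulate $O(2\Theta)$ from $O(sq)$ and the observations $O(s(\theta^{(j)}-q))$. By the chain rule and Lemma 10(b), their total information is at most
$$\tfrac12\|q\|^2+\tfrac M2\|\theta-q\|^2=\tfrac12\|\Theta\|^2.\qquad∎$$

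### A.4 Finding Codes

Define
$$D(v)=\lim_{\varepsilon\downarrow0}F(\theta+\varepsilon v)/\varepsilon.$$
This function is finite, nonnegative, convex and positively homogeneous. For a code $q$, (3) gives
$$0\le F_q\big(\theta-q+\varepsilon(v-P_qv)\big)\le F(\theta+\varepsilon v)-\varepsilon\langle v,q\rangle.\tag{4}$$
Thus $\langle v,q\rangle\le D(v)$. Call $q$ *$v$-maximal* if equality holds. Refinements preserve maximality, since they cannot increase $D$.

**Lemma 13.** If $q$ is $v$-maximal and $p$ is optimal, then $\langle v-P_qv,p\rangle\le0$.

*Proof.* Pass to the quotient and use (4). It suffices to show that $\langle v,p\rangle\le0$ when $P_0v=0$ and $D(v)=0$.

Fix $\kappa>0$, and put $v'=v-\kappa\theta$ and $\eta=\theta+\varepsilon v'$. Then $F((1+\kappa\varepsilon)\eta)=o(\varepsilon)$. By (G4), for every $s>0$,
$$\limsup_{\varepsilon\to0}\|\mathbb E_{O(\eta)}v'\|^2\le2F(sv')/s^2.$$
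So this limit is zero, by (2).

Let $Y_u=u\eta+B_u$, where $B$ is a fresh Brownian motion with variance $u/t$. Put $m_u=\mathbb E_{Y_u}\eta$ and $R=\int_0^1m_u\,du$. By the innovations theorem, $Y_1-R$ is a noise. Hence $\eta-R$ is a shift, and
$$\varepsilon\langle v',p\rangle\le\langle R,p\rangle.$$

At each $k$, the tangent inequality of (G1) at $\sqrt u\,\eta$ gives
$$(1-\sqrt u)\|m_u\|^2\le\varepsilon\langle m_u,v'\rangle+F(\theta)/\sqrt u.$$
Since $m_u$ is a martingale, integration gives, in the limit,
$$\|R\|^2=2\int_0^1(1-u)\|m_u\|^2du\le4\varepsilon\langle R,v'\rangle.$$
The endpoint $Y_1$ is sufficient for the path. So $\|R\|\le4\varepsilon\|\mathbb E_{Y_1}v'\|=o(\varepsilon)$. Therefore $\langle v',p\rangle\le0$. Let $\kappa\to0$. ∎

**Lemma 14.** If $s\mapsto D(v+s\theta)$ is differentiable at $0$, some refinement contains a $v$-maximal code.

*Proof.* Call the derivative $\chi$. Using one fresh noise $\nu$ for all $\varepsilon$, put
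$$\eta_\varepsilon=\theta+\varepsilon v,\qquad Y_\varepsilon=\eta_\varepsilon+\nu,\qquad m_\varepsilon=\mathbb E_{Y_\varepsilon}\theta.$$

*Step 1: the size of the posterior mean.* By (G1),
$$\limsup_{\varepsilon\to0}\langle m_\varepsilon,x\rangle\le D(v+x)-D(v).$$
Taking $x=\pm s\theta$ with $s\to0$, and $x=\pm v$, gives
$$\|m_\varepsilon\|^2=\langle m_\varepsilon,\theta\rangle\to\chi,\qquad\langle m_\varepsilon,v\rangle\to D(v).\tag{5}$$
The same holds if $\eta_\varepsilon$ is changed by $O(\varepsilon^2)$.

*Step 2: little information changes little.* Suppose $I(\eta_\varepsilon;U\mid Y_\varepsilon)\le\iota$. By (G2),
$$\tfrac a2\|\mathbb E_{Y_\varepsilon,U}\eta_\varepsilon\|^2\le F(\sqrt{1+a}\,\eta_\varepsilon)-F(\eta_\varepsilon)+\iota.$$
Choosing $\sqrt{1+a}=1+s\varepsilon$ gives
$$\|\mathbb E_{Y_\varepsilon,U}\theta\|^2\le\frac{D(v+s\theta)-D(v)}s+\frac{\iota}{s\varepsilon}+o(1).$$
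So $\iota=o(\varepsilon)$ implies $\|\mathbb E_{Y_\varepsilon,U}\theta-m_\varepsilon\|\to0$.

*Step 3: the posterior means stabilize.* We claim that
$$\lim_{\varepsilon\to0}\limsup_{\varepsilon'\to0}\|m_\varepsilon-m_{\varepsilon'}\|=0.\tag{6}$$
Draw $M$ independent samples $(\theta_j,v_j)$ from the posterior of $(\theta,v)$ given $Y_{\varepsilon'}$. Put $U_j=O(2\theta_j)$ and $\hat\theta_j=\mathbb E_{U_j}\theta_j$. Criticality gives $\|\hat\theta_j-\theta_j\|=0$.

The noise $Y_{\varepsilon'}-\theta_j-\varepsilon'v_j$ is independent of $(A,\theta_j,v_j,U_j)$. Hence
$$\mathbb E\,Y_\varepsilon^\top\hat\theta_j=\|\theta\|^2+\varepsilon\langle v,m_{\varepsilon'}\rangle+O(\varepsilon').$$
By (G2),
$$I(U_j;Y_\varepsilon)\ge\mathbb E\,Y_\varepsilon^\top\hat\theta_j-\tfrac12\|\theta\|^2-F(\eta_\varepsilon).$$
Subtracting from $I(\theta_j;U_j)=\frac12\|\theta\|^2$ and using (5), we obtain
$$\limsup_{\varepsilon'\to0}I(\theta_j;U_j\mid Y_\varepsilon)\le F(\eta_\varepsilon)-\varepsilon D(v)=o(\varepsilon).$$

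The sum over $j$ bounds $I(\eta_\varepsilon;U_1,\dots,U_M\mid Y_\varepsilon)$. So by Step 2, $\theta-m_\varepsilon$ is asymptotically orthogonal to the average of the $\hat\theta_j$. This average is within $\|\theta\|/\sqrt M$ of $m_{\varepsilon'}$, and $M$ is arbitrary. Now (6) follows from
$$\|m_\varepsilon-m_{\varepsilon'}\|^2=\|m_\varepsilon\|^2-\|m_{\varepsilon'}\|^2+2\langle\theta-m_\varepsilon,m_{\varepsilon'}\rangle.$$

*Step 4: zooming.* Write $\nu=B_1$ for a Brownian motion with variance $u/t$. Put $\tau=\varepsilon^2$, and zoom with $Z=(1-\tau)\theta+B_{1-\tau}$, which is a rescaling of the observation in Lemma 11. The zoomed frame contains
$$q_\varepsilon=\mathbb E[\theta\mid A,(1-\tau)\eta_\varepsilon+B_{1-\tau}].$$
This conditions on a degraded version of $Y_\varepsilon$, to which (5) also applies. So $\|q_\varepsilon-m_\varepsilon\|\to0$.

In the zoomed frame, $(Y_{\varepsilon'}-Z)/\tau$ is an observation of $\theta+\varepsilon'v/\tau$ with fresh noise. The posterior mean of $\theta$ is $m'=\mathbb E_{Z,Y_{\varepsilon'}}\theta$. Now $Z-(1-\tau)Y_{\varepsilon'}$ equals $-(1-\tau)\varepsilon'v$ plus an independent Brownian bridge value. Hence
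$$I(\eta_{\varepsilon'};Z\mid Y_{\varepsilon'})\le\varepsilon'^2\|v\|^2/(2\tau)=o(\varepsilon').$$
By Step 2 and (6), $\|m'-q_\varepsilon\|\to0$ as $\varepsilon'\to0$ and then $\varepsilon\to0$.

Write $F^\tau$ for $F$ in the zoomed frame. By (G1), $F^\tau(m')\le F^\tau(\theta)=0$, so $F^\tau(q_\varepsilon)\to0$. The tangent inequality at $\theta+\varepsilon'v/\tau$ gives $F^\tau(sq_\varepsilon)\ge(s-1)\chi-o(1)$.

A slow limit yields a refinement containing $q$ with
$$\|q\|^2=\mu(q)=\chi,\quad\langle v,q\rangle=D(v),\quad F(q)=0,\quad F(sq)\ge(s-1)\chi.$$
Thus $I(q;O(sq))\le\frac\chi2(1+(s-1)^2)$, with equality at $s=1$. The left side is nondecreasing and concave in $s^2$, so it is constant for $s\ge1$. Hence $q$ is a code, and it is maximal. ∎

### A.5 Positivity, Layers and Joins

**Lemma 15 (Positivity).** For optimal $p,p'$ and a code $q$,
$$0\le\langle P_qp,P_qp'\rangle\le\langle p,p'\rangle.$$
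Consequently, $\langle q,p\rangle\le\langle q',p\rangle\le\mu(p)$ for codes $q\le q'$. For any codes $x,q$,
$$\|P_qx\|^2\le\langle q,x\rangle,\qquad\text{equivalently}\qquad\langle\theta-q,x\rangle\le\|x-P_qx\|^2.\tag{7}$$

*Proof.* For almost every $s>0$, Lemma 14 gives a maximal code $c$ for $v=-p'-s\theta$. Then
$$0\le D(v)=-\mu(P_cp')-s\|c\|^2,$$
so $c=0$. Lemma 13 and $s\to0$ give $\langle p,p'\rangle\ge0$.

Apply this to $P_qp$ and $P_qp'$, and to their complements in the quotient. This proves the first display. Taking $p'=q'$ gives monotonicity, since $P_qq'=q$. Finally, $\|P_qx\|^2=\langle x,P_qx\rangle\le\mu(P_qx)=\langle q,x\rangle$. ∎

**Lemma 16 (Layers).** If $w$ is optimal, some refinement contains a decreasing family of codes $(q_s)_{s>0}$ with
$$w=\int_0^\infty q_s\,ds.$$
In particular,
$$P_{q_s}w=sq_s+\int_s^\infty q_u\,du,\qquad s\|q_s\|^2\le\langle w,q_s\rangle.\tag{8}$$
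If $w\in\mathcal K_c$ for a code $c$, then $q_s\le c$ for all $s$.

*Proof.* Fix $\kappa>0$ and put $q^0=0$. Using Lemma 14, successively choose levels $s_1>\dots>s_m>0$ and codes $q^j$ maximal for
$$v_j=w+(2/\kappa)q^{j-1}-s_j\theta.$$
Convex functions are differentiable almost everywhere. So we can arrange that $1/\kappa<s_1<2/\kappa$, that the gaps are at most $\kappa$, and that $s_m\le\kappa$. Write $P^j=P_{q^j}$.

Lemma 13 with $p=q^{j-1}$, together with Lemma 15, gives
$$(2/\kappa)\|q^{j-1}-P^jq^{j-1}\|^2\le s_j\langle\theta-q^j,q^{j-1}\rangle\le s_j\|q^{j-1}-P^jq^{j-1}\|^2.$$
Hence $q^{j-1}\le q^j$.

Put $\Delta_j=q^j-q^{j-1}$ and $w_j=(P^j-P^{j-1})w$. Maximality gives $\langle w,\Delta_j\rangle\ge s_j\|\Delta_j\|^2$, so
$$\|w_j-s_j\Delta_j\|^2\le\|w_j\|^2-s_j\langle w,\Delta_j\rangle.$$
For $j\ge2$, Lemma 13 for $q^{j-1}$ with $p=P^jw$ gives $\|w_j\|^2\le s_{j-1}\langle w,\Delta_j\rangle$. Similarly, $\|w-P^mw\|^2\le\kappa\langle w,\theta-q^m\rangle$. Summing these orthogonal errors gives
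$$\Big\|w-\sum_js_j\Delta_j\Big\|^2\le\|P^1w\|^2+\kappa\mu(w).$$

Set $q_s^\kappa=\sum_{s_j\ge s}\Delta_j$, so that $\sum_j s_j\Delta_j=\int q_s^\kappa\,ds$. Since $s_j\|\Delta_j\|\le\|w_j\|$, we have
$$\|q_R^\kappa\|\le\|w\|/R,\qquad\Big\|\int_R^\infty q_s^\kappa\,ds\Big\|\le\|P_{q_R^\kappa}w\|.$$
By (3), $\|P_qw\|^2\le(2F(sw)+\|q\|^2)/s^2$ for every $s>0$. As $P_0w=0$, the tails tend to zero uniformly in $\kappa$ when $R\to\infty$. For the same reason, $\|P^1w\|\to0$ when $\kappa\to0$. On $[0,R]$, a Riemann sum errs by at most its mesh times $\|\theta\|$.

Take a slow limit at rational $s$, and fill in the other values by monotone limits. This gives the integral. Equation (8) follows by nesting.

If $w\in\mathcal K_c$, then $\int\langle\theta-c,q_s\rangle\,ds=0$, and the integrand is nonnegative. So $q_s\le c$ for almost every $s$, and by nesting for all $s$. ∎

**Lemma 17 (Joins).** In some refinement, codes $x_1,\dots,x_M$ have a least upper bound $J=\bigvee_i x_i$, and $\sum_ix_i-J$ is optimal.

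*Proof.* Take the layers of $w=\sum_i x_i$. For $s<1$ and $q=q_s$, Lemma 15 gives
$$\|x_i-P_qx_i\|^2\le\langle w-P_qw,x_i\rangle=\int_0^s\langle q_u-q,x_i\rangle\,du\le s\|x_i-P_qx_i\|^2.$$
So $q_s$ is an upper bound. By Lemma 16, every upper bound dominates every layer. Thus $q_s=J$ for all $s<1$, and $w-J=\int_1^\infty q_u\,du$. ∎

### A.6 The Projections Commute

An inequality holds *universally* if it holds for every optimal $p$ in every extension. Such inequalities pass to extensions, and in particular to each copy in Lemma 12.

**Lemma 18.** Let $x_1,\dots,x_M$ be codes with sum $w$ and join $J$. Put $\Omega=\sum_{i\ne j}\langle x_i,x_j\rangle$. Suppose $y$ is a code, $\eta,L\ge0$, and universally
$$\langle y,p\rangle\le\eta\mu(p)+L\big(\mu(p)-\langle x_i,p\rangle\big)\qquad\text{for each }i.$$
Then every code $q\le J$ satisfies
$$\langle w,q\rangle\le\|q\|^2+\Omega,\qquad\langle y,q\rangle\le\eta\|q\|^2+(\eta+L)\Omega.$$

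*Proof.* Put $p_i=P_qx_i$ and $\pi=\sum_i p_i$. The vector $\pi-q=P_q(w-J)$ is optimal, and $\mu(\pi)=\langle q,\pi\rangle=\langle w,q\rangle$. By Lemma 15,
$$0\le\sum_i\big(\mu(p_i)-\|p_i\|^2\big)\le\Omega-\langle\pi,\pi-q\rangle\le\Omega-\langle q,\pi-q\rangle\le\Omega.$$
This gives the first bound. For the second, use $\langle y,q\rangle\le\sum_i\langle y,p_i\rangle$ and apply the hypothesis to each $p_i$. ∎

**Proposition 19 (Dichotomy).** Let $a,b$ be codes and $1<\sigma<2$. If $\langle a+b,p\rangle\le\sigma\mu(p)$ universally, then $\langle a,b\rangle=0$.

*Proof.* Suppose that $\rho=\langle a,b\rangle/\max(\|a\|^2,\|b\|^2)>0$. Let $r$ be a large power of two, and put $\varepsilon=(\sigma-1)^{r/2}$.

*Step 1: a long chain.* Start with the vertices $a,b$ and the edge $\theta$. Repeatedly take two copies of the chain over its last vertex, by Lemma 12. This produces codes $a_0,\dots,a_r$ and $e_1,\dots,e_r$. Each $(e_j,a_{j-1},a_j)$ is an image of $(\theta,a,b)$ or $(\theta,b,a)$. The field is
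$$\Theta=\sum_{j=1}^re_j-\sum_{j=1}^{r-1}a_j.$$
At each doubling, $\langle a_0,a_{2j}\rangle=\|P_{a_j}a_0\|^2\ge\langle a_0,a_j\rangle^2/\|a_j\|^2$. Hence $\langle a_0,a_r\rangle\ge\rho^r\|a_r\|^2$.

Let $p$ be optimal in any extension, and write $v_j=\langle a_j,p\rangle$ and $u_j=\langle e_j,p\rangle$. Then $u_j\ge v_{j-1},v_j$. The hypothesis for $P_{e_j}p$ gives $v_{j-1}+v_j\le\sigma u_j$, that is,
$$v_j\le(\sigma-1)v_{j-1}+\sigma(u_j-v_{j-1}).$$
Put
$$G=\sum_{j\le r/2}(u_j-v_{j-1})+\sum_{j>r/2}(u_j-v_j)\ge0.$$
Iterating from both ends and averaging gives $v_{r/2}\le\varepsilon\mu(p)+\sigma G/2$. Also,
$$\mu(p)\ge\langle\Theta,p\rangle=v_0+v_r+G-v_{r/2}.$$
Rename the endpoints $a,b$. Since $\sigma<2$, we have shown that
$$\langle a+b,p\rangle\le(1+\varepsilon)\mu(p)\ \text{ universally},\qquad\langle a,b\rangle\ge\rho^r\|b\|^2.\tag{9}$$

*Step 2: making the upper and lower bounds comparable.* For integers $L\ge1$, let $\varepsilon_L$ be the least number for which
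$$\langle a+Lb,p\rangle\le(L+\varepsilon_L)\mu(p)$$
holds universally. By (9), $\rho^r\le\varepsilon_L\le\varepsilon$. So some $L\le1+r\log_2(1/\rho)$ has $\varepsilon_{L+1}>\varepsilon_L/2$. Put $\lambda=\varepsilon_L$.

Pass to an extension containing a witness to $\varepsilon_{L+1}>\lambda/2$. Let $c$ be the layer of $w=a+(L+1)b$ at level $s=L+1+\lambda/2$. It is nonzero, since otherwise the witness would satisfy $\langle w,p\rangle\le s\mu(p)$.

By (8), $\langle w,P_cp\rangle\ge s\langle c,p\rangle$ universally. Subtracting the inequality defining $\varepsilon_L$, applied to $P_cp$, gives
$$\langle b,p\rangle\ge\langle b,P_cp\rangle\ge(1-\lambda/2)\langle c,p\rangle.$$
With $\Lambda=2L\lambda$, we therefore have, universally,
$$\langle a,p\rangle\le\Lambda\mu(p)+L\big(\mu(p)-\langle c,p\rangle\big),\tag{10}$$
$$\langle c,p\rangle\le2\varepsilon\mu(p)+\big(\mu(p)-\langle a,p\rangle\big).\tag{11}$$

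From now on, measure inner products in units of $\|c\|^2$, and put $\alpha=\langle a,c\rangle$. Using (8), and then (10) for $c$ and $P_ca$, gives
$$\lambda/2\le\alpha\le\Lambda,\qquad\|P_ca\|^2\le\Lambda\alpha.$$
Put $M=100L$. The numbers $L$, $M$ and $\log(1/\lambda)$ are $O(r)$, whereas $\varepsilon$ and $\Lambda$ are exponentially small in $r$.

*Step 3: a bipartite array.* Take copies $x_1,\dots,x_M$ of $a$ over $c$, and let $J$ be their join. Then $\langle x_i,x_j\rangle\le\Lambda\alpha$ for $i\ne j$.

The layers $q_s$ of $P_Jc$ lie below $J$ and vanish for $s>1$, by (8). They satisfy $\int\|q_s\|^2ds=\langle J,c\rangle\le M\alpha$. Lemma 18 and (11) now give
$$\beta:=\|P_Jc\|^2=\int_0^1\langle c,q_s\rangle\,ds\le(2\varepsilon M+2M^2\Lambda)\alpha.$$

Next take copies $c_1,\dots,c_M$ of $c$ over $J$, keeping each $x_i$ fixed. Every pair $(x_i,c_j)$ is an image of $(a,c)$, and $\langle c_i,c_j\rangle=\beta$ for $i\ne j$. Let $W=\sum_j c_j$ and $J'=\bigvee_j c_j$. Put $\Omega=M(M-1)\beta$. For large $r$,
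$$\Omega\big(1+4L\log(1/\Lambda)\big)\le\alpha,\qquad\|W\|^2\le2M.\tag{12}$$

*Step 4: the contradiction.* Write $P_{J'}x_i=\int_0^1q_{i,s}\,ds$ in layers. By (8), (10) and Lemma 18,
$$s\|q_{i,s}\|^2\le\Lambda\|q_{i,s}\|^2+2L\Omega.$$
So for $s\ge2\Lambda$, Lemma 18 gives $\langle W,q_{i,s}\rangle\le\Omega(1+4L/s)$.

Put $z_i=\int_0^{2\Lambda}q_{i,s}\,ds$. Since $\langle W,x_i\rangle=M\alpha$, (12) yields
$$\langle W,z_i\rangle\ge(M-1)\alpha\ge M\alpha/2.$$
On the other hand, Lemmas 15 and 17 give
$$\|z_i\|^2\le2\Lambda\langle J',x_i\rangle\le2\Lambda M\alpha,\qquad\langle z_i,z_j\rangle\le\langle x_i,x_j\rangle\le\Lambda\alpha\quad(i\ne j).$$
Thus $\|\sum_i z_i\|^2\le3M^2\Lambda\alpha$. By Cauchy–Schwarz,
$$M^4\alpha^2/4\le6M^3\Lambda\alpha.$$
Hence $M\le24\Lambda/\alpha\le96L$, a contradiction. ∎

**Proposition 20 (Commutation).** For any codes $a,b$, some refinement contains a code $m\le a,b$ with $P_ab=P_ba=m$.

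*Proof.* Take the layers of $w=a+b$. Fix $1<s<2$, put $q=q_s$, and form the joins $a\vee q$ and $b\vee q$.

In the quotient by $q$, the vectors $a'=a\vee q-q$ and $b'=b\vee q-q$ are codes. By Lemmas 17 and 10(c), $a-P_qa-a'$ and $b-P_qb-b'$ are optimal there. So, universally in the quotient,
$$\langle a'+b',p\rangle\le\langle w-P_qw,p\rangle=\int_0^s\langle q_u-q,p\rangle\,du\le s\mu(p).$$
Proposition 19 gives $\langle a',b'\rangle=0$.

By (8),
$$\langle\theta-a,q_s\rangle+\langle\theta-b,q_s\rangle\le(2-s)\|q_s\|^2,$$
and both terms are nonnegative. Hence the code $m=\lim_{s\uparrow2}q_s$ lies below $a$ and $b$. Applying Lemma 15 with $P_a$ to the optimal vectors $a+q-a\vee q$ and $a\vee q$ gives
$$\|a\vee q-a\|^2\le\langle a\vee q-a,q\rangle\le\langle\theta-a,q\rangle\to0\qquad(s\uparrow2).$$
The same holds for $b$. Therefore $\langle a-m,b-m\rangle=0$, so $\langle a,b\rangle=\|m\|^2$.

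By (7), $\|P_ab\|\le\|m\|$, while $\langle P_ab,m\rangle=\|m\|^2$. Thus $P_ab=m$, and symmetrically $P_ba=m$. ∎

The code $m$ is the greatest lower bound of $a$ and $b$, since $c\le a,b$ implies $\langle P_ab,c\rangle=\|c\|^2$.

Given finitely many codes $a_i$, pass to a refinement containing all their meets, including the empty meet $\theta$. The projections $P_{a_i}$ preserve the span of these meets and commute on it. So the *atoms*
$$\prod_{i\in U}P_{a_i}\prod_{i\notin U}(1-P_{a_i})\,\theta$$
are mutually orthogonal. We need two more properties.

First, **an atom has nonnegative inner product with every optimal vector**. For an atom $f$ and a code $q$, adding $q$ to the family gives $\langle f,q\rangle=\|P_qf\|^2$. The general case follows from Lemma 16.

Second,
$$\bigvee_{i\in S}a_i=\theta-\Pi\theta,\qquad\text{where }\Pi=\prod_{i\in S}(1-P_{a_i}).\tag{13}$$
To see this, add the join $J$ to the family. Then
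$$0\le\Big\langle\Pi\theta,\sum_{i\in S}a_i-J\Big\rangle=-\|\Pi J\|^2.$$
So $J=(1-\Pi)J$. This equals $(1-\Pi)\theta$, because $P_{a_i}J=P_{a_i}\theta$ for $i\in S$.

### A.7 Proofs of Theorems 5, 6 and 8 and Corollary 7

**Choosing a scale.** In this paragraph we work with one model and unnormalized information. Add a further sample $Y_0$, and let $S$ range over subsets of $\{0,\dots,n\}$. Realize the coarse contexts $\ell_s$ along one Brownian path, ending at $\ell$ when $s=0$. Gaussian integration by parts gives
$$u_s^S:=\nabla\log\mathbb P(Y_S\mid\ell_s)=\mathbb E\Big[\sum_{i\in S}\big(g(Y_i)-\nabla\Phi(\ell)\big)\,\Big|\,\ell_s,Y_S\Big],\tag{14}$$
and $u_t^S=\bar\ell_S$.

As $s$ decreases, $u_s^S$ is a martingale bounded by $2(n+1)$. It is the drift of the path conditioned on $Y_S$. The Doob transform and Föllmer's entropy formula (see Lehec, 2013) give
$$\zeta=\int_0^tu_s^S\,ds+B,\qquad I(Y_S;\zeta\mid\ell_t)=\frac12\int_0^t\mathbb E|u_s^S|^2ds,\tag{15}$$
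where $B\sim N(0,tI)$ is independent of $(\ell_t,Y_S)$.

The function $\phi_S(s)=\mathbb E|u_s^S|^2$ is nonincreasing. Define
$$\Delta_S(t)=\frac1t\int_0^t\mathbb E|u_s^S-u_t^S|^2ds=\int_0^t\frac st\,(-d\phi_S(s)).$$
Its sum over all dyadic scales is at most $8(n+1)^2$.

Suppose one of the claimed quantities is not negligible. Then for some $\varepsilon>0$ there are models with arbitrarily many scales at which its expected absolute value exceeds $\varepsilon$. We can therefore choose a sequence of models and such scales with $t\to\infty$ and $\Delta_S(t)\to0$ for all $S$. We show that the quantity has limit zero along the ultrafilter.

**The representations are codes.** Resume the conventions of A.1, with $A=\ell_t$. By (15), the noise $\zeta/t$ is at distance zero from an observation of $\bar\ell_S$. So (G3) gives $F(\bar\ell_S)=0$. The entropy bound and (15) give
$$H(Y_S)=\tfrac12\|\bar\ell_S\|^2.\tag{16}$$
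Hence $\bar\ell_S$ is critical.

Take $\theta=\bar\ell_{\{0,\dots,n\}}$. Since $\bar\ell_S=\mathbb E_{Y_S}\theta$, each $\bar\ell_S$ is a code, and these codes increase with $S$. Write $P_{[i]}$ and $\mathcal K_{[i]}$ for the projection and subspace of $\bar\ell_i$.

By (16), $Y_i$ has zero entropy given $O(2\bar\ell_i)$. Thus $g(Y_i)\in\mathcal K_{[i]}$, and $\bar\ell_S\in\mathcal K_{(\bar\ell_i)_{i\in S}}$. Extensions preserve the last relation. By Lemma 9, it follows that $\bar\ell_S$ is the join of the $\bar\ell_i$ for $i\in S$.

Comparing (13) with (1), the vectors $\bar f_U$ are the atoms of $\bar\ell_1,\dots,\bar\ell_n$ in a refinement. Refinements are isometries and preserve named projections. So, already in the original frame,
$$P_{[i]}\bar f_U=\mathbf 1_{\{i\in U\}}\bar f_U.\tag{17}$$

**Theorem 5 and Corollary 7.** Since $t\to\infty$, the indicator of any event $E$ is a hint. So multiplication by $\mathbf 1_E$ preserves each subspace $\mathcal K_Q$.

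If $i\in U\setminus U'$, then (17) gives $\langle\mathbf 1_E\bar f_U,\bar f_{U'}\rangle=0$. Choosing $E$ according to the sign of the inner product gives $\lim\mathbb E|\bar f_U^\top\bar f_{U'}|=0$. The rest of Theorem 5 follows from (1). In each part of Corollary 7, the two vectors are combinations of disjoint sets of features.

**Theorem 8.** By (16), (1) and orthogonality,
$$2I(Y_S;Y_{S'})=\|\bar\ell_S\|^2+\|\bar\ell_{S'}\|^2-\|\bar\ell_{S\cup S'}\|^2=\langle\bar\ell_S,\bar\ell_{S'}\rangle.$$

**Theorem 6.** For $i\notin U$, use (17) and $\mathbf 1_Eg(Y_i)\in\mathcal K_{[i]}$.

For $i\in U$, (14) gives
$$g(Y_i)=\bar\ell_i+y,\qquad y=\mathbb E_{Y_i}g(Y_0).$$
By Theorem 5, it suffices to show that $\langle\mathbf 1_E\bar f_U,y\rangle\ge0$ for every event $E$.

We first check that $y-P_0y$ is optimal. Let $\xi=\nu'-\nu$ be a shift. At each $k$,
$$(A+t\nu')^\top g(Y_0)\le\Phi(A+t\nu'),\qquad(A+\zeta)^\top g(Y_0)=\Phi(A+\zeta)+\log\mathbb P(Y_0\mid\ell).$$
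Given $A$, the vectors $t\nu'$ and $\zeta$ have the same law. Subtracting, taking expectations and using $h/t\to0$ gives $\langle\xi,g(Y_0)\rangle\le\mu(g(Y_0))$.

The subspace $\mathcal K_0$ is orthogonal to $\theta$ and to all shifts. So Lemma 10(c) gives the same inequality for $P_{[i]}g(Y_0)$. Functions of $(A,Y_i)$ lie in $\mathcal K_{[i]}$, so $y=\mathbb E_{Y_i}P_{[i]}g(Y_0)$. Redrawing the shift conditionally on $(A,Y_i)$ now gives
$$\langle\xi,y\rangle\le\langle\bar\ell_i,g(Y_0)\rangle=\mu(y).$$
Hence $y-P_0y$ is optimal.

Next, if $q$ is a code, so is $\mathbf 1_Eq$. Conditioning on $\mathbf 1_E$ changes no limiting information, and it splits $I(q;O(sq))$ into contributions from $E$ and its complement. At $s=1$, each contribution must attain its upper bound, which is half the corresponding squared norm. Neither can grow at $s=2$, since their sum does not. Finally, $\mathbf 1_Eq\in\mathcal K_q$ gives $\mu(\mathbf 1_Eq)=\|\mathbf 1_Eq\|^2$.

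The code $\mathbf 1_Eq$ lies below both $q$ and $\mathbf 1_E\theta$, and its squared norm is their inner product. So it is their meet. By linearity, $\mathbf 1_E\bar f_U$ is an atom of the family $\bar\ell_1,\dots,\bar\ell_n,\mathbf 1_E\theta$. It therefore has nonnegative inner product with $y-P_0y$. It is orthogonal to $P_0y$, being a combination of codes. Thus $\langle\mathbf 1_E\bar f_U,y\rangle\ge0$, as required. ∎
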